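# Beyond Hard Extractors and Ground-Truth Classifiers: What Self-Explainable GNNs Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Explainable Graph Neural Networks (SE-GNNs) predict from a subgraph that they select themselves. Azzolin et al. (2025) proved that their training objectives select Minimal Explanations (MEs), assuming a ground-truth classifier, a hard extractor and perfect accuracy. Later work showed that degenerate explanations can be optimal once the classifier is learned. We characterize the optimum of the Information Bottleneck objective with sampled masks under none of these three assumptions. On finite supports and under weak regularization, near-minimizers round exactly to the cheapest systems of signed certificates. If the support is closed under subgraphs, and the prior is either large or a lower bound on the scores, the three assumptions become conclusions and the explanations are the smallest Prime Implicants (PIs). The main tool is a rounding inequality that does not depend on the number of edges. It also gives a sufficiency guarantee for arbitrary models and distributions, with an exceptional fraction of optimal order.

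## 1. Introduction

An SE-GNN consists of an ***explanation extractor***, which scores the edges of a graph, and a ***classifier***, which sees only the selected edges. The selection is shown to the user as the reason for the prediction. Whether it deserves this role depends on what the training objective rewards.

Azzolin et al. (2025, Theorem 3.2) gave a formal answer. Suppose that the classifier is the ground truth, the scores are saturated, and the model is perfectly accurate. Then the sparsity and Information Bottleneck (IB) risks are minimal exactly when the extractor returns ***Minimal Explanations***, the smallest label-preserving subgraphs.

Training enforces none of these conditions, and the first one matters. Azzolin et al. (2026, Theorem 1) showed that a hard extractor and a learned classifier can attain the optimal risk by writing the label into *anchors*, which are patterns present in every graph.

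Both results evaluate the classifier on the explanation alone. The IB objective of Miao et al. (2022), however, evaluates it on a *sampled* subgraph, in which an edge with the uninformative score $r$ survives with probability $r$. We show that this noise determines what the optimum is, and that it can replace all three assumptions.

**Contributions.**

- We characterize the optimum of the sampled IB objective with soft scores and a learned classifier, for every prior (Theorem 3.3). We deduce conditions under which joint training recovers the ground truth and its smallest ***Prime Implicant*** explanations, for both objectives (Theorems 3.1 and 3.5).
- For a ground-truth classifier, we find the exact ranges of priors that guarantee MEs and PIs (Theorem 4.1).
- We prove a sufficiency guarantee that is independent of graph size and does not require optimality, together with a matching lower bound (Theorem 5.2 and Proposition 5.3).
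- We give conditions under which anchors are never selected (Theorem 6.1).

## 2. Preliminaries

Graphs are finite, carry features from a countable set, and are taken up to isomorphism. For $G=(V,E)$ and $S\subseteq E$, let $G[S]$ be the subgraph with edge set $S$. Isolated nodes may be kept or discarded, provided inputs follow the same convention, so that $G[E]=G$.

A ***task*** is a ground truth $\phi$, mapping graphs to a finite label set, and a distribution $\mu$ with support $\Omega$. The support is ***hereditary*** if $G\in\Omega$ implies $G[S]\in\Omega$ for all $S$. When $\Omega$ is finite, $m$ is its largest number of edges and $\mu_{\min}$ its smallest probability.

**Explanations.** Let $h$ map graphs to labels. An ME for $h(G)$ is a smallest $A\subseteq E$ with $h(G[A])=h(G)$. A set $A$ is *sufficient* if $h(G[S])=h(G)$ whenever $A\subseteq S\subseteq E$. A PI is an inclusion-minimal sufficient set. We write $\mathrm{pi}_h(G)$ for the smallest size of a PI, and $k=\mathbb E_\mu\,\mathrm{pi}_\phi(G)$.

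**Self-explainable GNNs.** An extractor $q$ assigns scores $q(G)\in[0,1]^E$. As in the earlier analyses, we do not limit its expressive power. Fix a prior $r\in(0,1)$. The extractor is ***floored*** if its scores are restricted to $[r,1]$, for instance by the output activation $r+(1-r)\sigma(\cdot)$. This is the convex relaxation of the hard scores $\{r,1\}$ of Azzolin et al. (2025).

A classifier $f$ maps graphs to label distributions, and $h_f$ is its most likely label under a fixed tie-breaking rule. We identify labelings with one-hot classifiers. The classifier is ***frozen*** if $f=\phi$, and ***learned*** if it ranges over all classifiers.

The loss $\ell\in[0,\infty]$ vanishes on the correct one-hot output, and is at least $1/2$ whenever the most likely label is wrong. Cross-entropy and the 0–1 loss both qualify.

**The IB objective.** Let $P_p$ be the law of the set that contains each edge $e$ independently with probability $p_e$. Put

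$$d(x)=x\log\frac xr+(1-x)\log\frac{1-x}{1-r},\qquad K(p)=\sum_{e}d(p_e).$$

For $\lambda>0$, the objective of Miao et al. (2022) is

$$J(f,q)=\mathbb E_\mu\big[L(G)+\lambda K(q(G))\big],\qquad L(G)=\mathbb E_{S\sim P_{q(G)}}\,\ell\big(f(G[S]),\phi(G)\big).$$

Let $J^*$ be its infimum over the permitted pairs. A pair is ***$\eta$-optimal*** if $J\le J^*+\lambda\eta$, so every minimizer is $\eta$-optimal. Throughout,

$$\alpha=\log\frac1r,\qquad \beta=\log\frac1{1-r},\qquad \rho=\min\{r,1-r\}.$$

For disjoint $A,B\subseteq E$, let $p^{A,B}$ equal $1$ on $A$, $0$ on $B$, and $r$ elsewhere. Write $Q_{A,B}=P_{p^{A,B}}$, and define the ***weight***

$$w(A,B)=K(p^{A,B})=\alpha|A|+\beta|B|.$$

## 3. What do Jointly Trained SE-GNNs Extract?

In this section $\Omega$ is finite. We read the scores by thresholding:

$$A_G=\{e:q(G)_e>(1+r)/2\},\qquad B_G=\{e:q(G)_e<r/2\}.$$

The explanation is $A_G$, and the model predicts $g(G)=h_f(G[A_G])$. Set

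$$\lambda_0(\eta)=10^{-4}\,\mu_{\min}\,\eta^4\rho^{40m}.$$

We use the following condition.

> **(C)** Either the extractor is floored, or $\mu_{\min}\,\beta>\alpha k$.

The first alternative allows every $r$. The second leaves the model unchanged, and holds for all $r$ close enough to $1$.

**Theorem 3.1.** *Let $\Omega$ be finite and hereditary, let the classifier be learned, and assume (C). There is $\eta_0>0$ such that, for $0<\eta<\eta_0$ and $0<\lambda\le\lambda_0(\eta)$, every $\eta$-optimal SE-GNN has the following properties.*

1. *The classifier is the ground truth: $h_f=\phi$ on $\Omega$.*
2. *The model is perfectly accurate: $g=\phi$ on $\Omega$.*
3. *The extractor is nearly hard: $\mathbb E_\mu\|q(G)-p^{A_G,\varnothing}\|_2^2\le7\eta$.*
4. *For every $G\in\Omega$, the set $A_G$ is a smallest PI for $\phi(G)$ and for $g(G)$.*

*Conversely, every choice of smallest PIs is output by an $\eta$-optimal SE-GNN.*

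For monotone tasks, such as motif detection, the smallest PIs are the MEs. On these tasks we thus obtain the conclusion of Azzolin et al. (2025) with none of their three assumptions.

Theorem 3.1 follows from a characterization that needs neither heredity nor (C).

**Definition 3.2 (Certificates and schemes).** A disjoint pair $(A,B)$ is a *signed certificate* for $G$ under $h$ if

$$h(G[S])=\phi(G)\quad\text{whenever }A\subseteq S\subseteq E\setminus B.$$

A *scheme* is a labeling $h$ together with one such certificate for every $G\in\Omega$. We require $h=\phi$ in the frozen case, and $B=\varnothing$ in the floored case. The *cost* of a scheme is its expected weight. Let $W^*$ be the least cost, and let $\gamma>0$ be the gap to the next distinct cost, with $\gamma=\infty$ if there is none.

**Theorem 3.3.** *Let $\Omega$ be finite and $r\in(0,1)$. The classifier may be frozen or learned, and the extractor floored or not. Suppose that*

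$$0<\eta<\eta_0:=\min\{\gamma/2,\ \mu_{\min}\rho^2/28\},\qquad 0<\lambda\le\lambda_0(\eta).$$

*Then the tuples $(h_f,(A_G,B_G)_{G\in\Omega})$ obtained from $\eta$-optimal SE-GNNs are exactly the schemes of cost $W^*$. Moreover, $\lambda(W^*-\eta)\le J^*\le\lambda W^*$, and every $\eta$-optimal SE-GNN satisfies*

$$\mathbb E_\mu\|q(G)-p^{A_G,B_G}\|_2^2\le7\eta.$$

*Proof sketch.* A scheme of cost $W$ is an SE-GNN of risk $\lambda W$. In the other direction, Lemma 5.1 below rounds soft scores at almost no extra weight, while keeping rare errors rare. For small $\lambda$, the error probability after rounding is below the probability of any single mask, so it is zero. ∎

Complete proofs of all results are in Appendix A. The next statement shows that the constant in (C) is sharp, and that $\lambda_0$ must decay exponentially with $m$.

**Proposition 3.4.**

1. *For every $c<1$ there are a finite hereditary task and a prior with $\mu_{\min}\beta>c\alpha k$ for which the following holds. With a learned classifier and no floor, no optimal scheme has all its sets $A_G$ sufficient for $\phi(G)$.*
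2. *Freeze the classifier $\exists x\exists y.E(x,y)$, use the 0–1 loss, and let $\Omega$ consist of one graph with $m\ge1$ edges. If $\lambda>(1-r)^m/d(\frac{1+r}2)$, no minimizer thresholds to a scheme.*

A floor has the same effect on the sparsity objective, where the characterization needs no tolerance. Let the extractor output $s\in[0,1]^E$, and compute $L(G)$ with sampling probabilities $r+(1-r)s_e$. With $\mathrm{Ent}\ge0$ the binary entropy, define

$$J_{\rm sp}=\mathbb E_\mu\Big[L(G)+\frac1{|E|}\sum_e\big(\lambda_1s_e+\lambda_2\,\mathrm{Ent}(s_e)\big)\Big],$$

where edgeless graphs pay no penalty.

**Theorem 3.5.** *Let $\Omega$ be finite and hereditary, let the classifier be learned, and let $0<\lambda_1<\mu_{\min}\rho^m/2$ and $\lambda_2\ge0$. An SE-GNN minimizes $J_{\rm sp}$ if and only if, for every $G\in\Omega$, we have $\ell(f(G),\phi(G))=0$ and the score vector is the indicator of a smallest PI for $\phi(G)$.*

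## 4. The Prior Decides Between MEs and PIs

We now freeze the classifier, as Azzolin et al. (2025) do, and impose no floor. By Theorem 3.3, training then selects a lightest signed certificate on each graph.

Consider the task "there are at least as many red edges as blue edges", and a positive instance with $b\ge1$ blue edges. Its only ME is empty, and its smallest PIs consist of $b$ red edges. A pair is a certificate exactly when the red edges of $A$ and the blue edges of $B$ number at least $b$ in total. Hence $A$ is the ME for $r<1/2$, and a smallest PI for $r>1/2$. For general tasks the transition is as follows.

**Theorem 4.1.** *Let $G$ have at most $m$ edges, where $m\ge2$, and let $(A,B)$ be a lightest signed certificate for $G$ under $\phi$.*

1. *If $r<(1-r)^{m-1}$, then $A$ is an ME.*
2. *If $1-r<r^{m-1}$, then $B=\varnothing$ and $A$ is a smallest PI.*
3. *If $\phi$ is binary and nondecreasing under edge addition, both conclusions hold for every $r$.*

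*Whenever the inequality in 1 or 2 fails, some task violates the corresponding conclusion.*

**Remark 4.2.** There is no conflict with the earlier theorem, in which $\phi$ is evaluated on $R=\{e:p_e=1\}$ without sampling. Under that convention, hardness and accuracy are easy to remove. Each penalty is at least $c|R|$, with equality exactly for hard scores, where $c=\lambda_1/|E|$ for sparsity and $c=\lambda\alpha$ for IB. If $c|E|<1/2$, a wrong label costs more than selecting the whole graph. So the minimizers among all soft extractors are exactly the hard extractors of MEs.

## 5. Low Risk Implies Sufficiency on Graphs of Any Size

Exact certificates require an exponentially small $\lambda$, because a single mask can violate them. Tolerating a small probability of error removes the dependence on graph size.

The difficulty is that $K$ is convex. Moving each of $m$ scores by about $m^{-1/2}$ has bounded cost and can change the prediction, although no individual score stands out. The following inequality limits what such diffuse scores can achieve.

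**Lemma 5.1 (Rounding).** *Let $p\in[0,1]^E$, $\tau\in(0,1]$ and $K=K(p)$. Sorting $p$ yields a set $A\subseteq\{e:p_e\ge r\}$ of highest-scoring edges and a set $B\subseteq\{e:p_e<r\}$ of lowest-scoring edges such that, with $w=w(A,B)$,*

1. $w\le(1+\tau)K$;
2. $\|p-p^{A,B}\|_2^2\le3(K-w)+4\tau K$;
3. $Q_{A,B}(F)^5\le(8/\tau)^4\,e^{30K}\,P_p(F)$ *for every event $F$.*

The constants depend on neither $|E|$ nor $r$, and the rounding never queries the classifier.

Let $(\hat A_G,\hat B_G)$ be this rounding of $q(G)$, and let $Q_G$ be its law. Define

$$\mathrm{err}(G)=\Pr_{S\sim Q_G}\big[h_f(G[S])\ne\phi(G)\big],\qquad j(G)=L(G)/\lambda+K(q(G)).$$

When $\hat B_G=\varnothing$, the first quantity is the probability of a wrong label after randomly deleting edges outside the explanation. The second has mean $J/\lambda$. For $\lambda<1$, put $\Lambda=\log(1/\lambda)$.

**Theorem 5.2.** *For every task, every SE-GNN and every graph $G$,*

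$$\mathrm{err}(G)\le\frac4\tau\,\lambda^{1/5}e^{6j(G)}.$$

*If $J\le\lambda W$ and $\lambda<1$, then $\mathbb E_\mu\,w(\hat A_G,\hat B_G)\le(1+\tau)W$, and*

$$\Pr_\mu\Big[\mathrm{err}(G)>\frac4\tau\lambda^{1/10}\Big]\le\frac{60\,W}{\Lambda},\qquad \Pr_\mu\big[\hat B_G\ne\varnothing\big]\le\frac{(1+\tau)W}{\beta}.$$

The theorem uses only the attained risk, so it covers restricted architectures and local minima. For an $\eta$-optimal model we may take $W=\alpha k+\eta$. Its explanations then have mean size at most $(1+\tau)(k+\eta/\alpha)$, and $\lambda$ need only be exponentially small in $k$, however large the graphs are.

The exceptional fraction $W/\Lambda$ has the right order, even if much larger explanations are allowed.

**Proposition 5.3.** *Fix $r,\lambda,\delta\in(0,1)$ and an integer $n$ with $\alpha n\ge2\Lambda+5$, and put $W=\delta(\Lambda+2)$. There is a monotone task with a graph $G$ of probability $\delta=W/(\Lambda+2)$ such that, for the frozen classifier and the 0–1 loss:*

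1. *every minimizer has $J\le\lambda W$ and $w(\hat A_G,\hat B_G)\le\alpha n-1$;*
2. *every pair $(A,B)$ of weight at most $\alpha n-1$ has error probability above $0.3$ on $G$ under $Q_{A,B}$.*

## 6. Optimal Explanations Avoid Anchors

Say that a task has a ***background*** if $G=H\sqcup Z$, where $H$ and $Z$ are independent, use disjoint sets of node features, and $\phi(G)$ depends only on $H$. A constant $Z$ with one marked edge per class is the edge version of the anchor sets of Azzolin et al. (2026). Such a support is not hereditary, so Theorem 3.1 does not apply.

Sampling alone does not prevent encoding. For binary labels, the extractor can keep a marked edge in one class and suppress it in the other. This scheme costs at most $\log(1/\rho)$, however complex $\phi$ is. Condition (C) rules it out.

**Theorem 6.1.** *Consider a task with a background.*

1. *Assume (C), a learned classifier and the hypotheses of Theorem 3.3. Then every $\eta$-optimal SE-GNN has $B_G=\varnothing$ and $A_G\cap E(Z)=\varnothing$ for all $G\in\Omega$.*
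2. *Let the support be arbitrary. Take any SE-GNN with $J\le\lambda W$ and $\lambda<1$, and round with $\tau=1$. There is a labeling $h'$ such that, for $G\sim\mu$ and $S\sim Q_G$,*

$$\Pr\big[h'(H[S\cap E(H)]\sqcup Z)\ne\phi(G)\big]\le\frac{80W}\Lambda+8\lambda^{1/10}+\frac{2W}\beta.$$

*The last term can be omitted for floored extractors.*

In part 2, the labeling $h'$ receives the background unmasked. Up to the stated error, the choice of background edges is therefore not needed to recover the label.

## 7. Related Work

**Optima of SE-GNN objectives.** The closest results are those of Azzolin et al. (2025; 2026), described in the introduction. We take MEs and graph PIs from the first paper, which also relates them on positive existential tasks, and anchors from the second. Miao et al. (2022) show that a subgraph determining the label through an invertible map is one optimum of the exact mutual-information objective. Our results describe all near-optima of the variational objective.

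**Label encoding.** Jethani et al. (2021) showed that jointly trained selectors can encode labels, and proposed training the predictor separately. Randomizing the unimportant part of the input is an established idea (Macdonald et al., 2019; Storek et al., 2023; Bassan et al., 2025; Ellinson et al., 2026), and the floor is an instance of it. What we add is the identification of the resulting joint optimum.

**Formal explainability and rounding.** PI explanations go back to Shih et al. (2018). Signed certificates are weighted versions of the certificates of Boolean complexity (Buhrman and de Wolf, 2002), and $\mathrm{err}$ follows the probabilistic sufficiency of Wäldchen et al. (2021). Rounding multilinear or entrywise concave objectives is standard (see Wang et al., 2022). That idea underlies Theorem 3.5, but it does not apply to the convex penalty $K$. The last step of Lemma 5.1 is the usual change of measure for Rényi divergence (see Mironov, 2017). The new part is a rounding for which this divergence is controlled by $K$ and $\tau$ alone.

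## 8. Conclusion and Limitations

Under weak regularization, the sampled IB objective selects the cheapest signed certificates. With a ground-truth classifier, these give MEs for small priors and PIs for large ones. With a floor or a large prior, joint training avoids anchors, and on hereditary supports it recovers the ground truth and its smallest PIs.

**Limitations.** We assume deterministic labels and Bernoulli masks, whereas implementations use continuous relaxations. The exact results need a finite support and an extractor that can distinguish symmetric edges, which equivariant GNNs cannot do. Without a floor, (C) may require a prior very close to $1$. Our numerical constants are not optimized and should not be used to set hyperparameters. We do not study training dynamics.

## Impact Statement

These results give conditions under which the explanations of an SE-GNN have a guaranteed meaning. They do not certify models trained outside those conditions.

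## A. Proofs

### A.1. Proof of Lemma 5.1

First consider only the edges with score at least $r$, sorted as $p_1\ge\dots\ge p_n\ge r$. Until the last step, $K$ and $w$ refer to this group. Define

$$a_i=d(p_i)/\alpha,\qquad \kappa=\sum_ia_i^2,\qquad t=\min\{n,\lfloor(1+\tau)\kappa\rfloor\},\qquad A=\{1,\dots,t\}.$$

On $[r,1]$, the function $d$ increases from $0$ to $\alpha$. So the $a_i$ are nonincreasing and lie in $[0,1]$. Hence

$$\alpha\kappa\le K,\qquad a_i^2\le\kappa/i. \tag{1}$$

**Weight.** We have $w=\alpha t\le(1+\tau)\alpha\kappa\le\alpha\kappa+\tau K\le(1+\tau)K$.

**Distance.** Let $X=\alpha\sum_{i\le t}(1-a_i)$ and $Y=\alpha\sum_{i>t}a_i$, so that $Y-X=K-w$. Choose $\theta\in[0,1]$ with $a_i\ge\theta$ for $i\le t$ and $a_i\le\theta$ for $i>t$. Then

$$\min\{X,Y\}\le\theta X+(1-\theta)Y\le\alpha\sum_ia_i(1-a_i)=K-\alpha\kappa\le K-w+\tau K.$$

Since $K-w\ge-\tau K$, we also have $|K-w|\le K-w+2\tau K$. Therefore

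$$X+Y=2\min\{X,Y\}+|K-w|\le3(K-w)+4\tau K.$$

For $i>t$, Pinsker's inequality gives $(p_i-r)^2\le\alpha a_i$. For $i\le t$, convexity of $d$ gives $a_i\le(p_i-r)/(1-r)$. As $\alpha\ge1-r$, it follows that $(1-p_i)^2\le1-p_i\le\alpha(1-a_i)$. Thus the squared distance is at most $X+Y$.

**One unselected edge.** Fix $i>t$ and drop the index. Since $i>(1+\tau)\kappa$, (1) gives $a<1$, and so $p<1$. Put $u=(1-p)/(1-r)\in(0,1]$. Directly from the definition of $d$,

$$\alpha(1-a)=(1-p)\alpha+p\log\frac1p+(1-p)\log\frac1u.$$

We have $1-p\le u$ and $p\log(1/p)\le1-p\le u\alpha$. Hence $1-a\le u(2+\log(1/u))\le2\sqrt u$. Since $1-a^2\le2(1-a)$, we get

$$u^{-1/4}\le2(1-a^2)^{-1/2}. \tag{2}$$

Let $\xi$ equal $p/r$ with probability $r$, and $u$ otherwise. Then $\xi\ge u$, $\mathbb E\xi=1$ and $\mathbb E[\xi\log\xi]=\alpha a$. Define $M_i=\mathbb E\,\xi^{-1/4}$, and set

$$\psi(x)=x^{-1/4}-1+\frac{x-1}4,\qquad \chi(x)=x\log x-x+1\ge0.$$

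We claim that $\psi(x)\le\max\{1,x^{-1/4}\}\,\chi(x)$ for all $x>0$.

- For $x\ge1$, both functions and their derivatives vanish at $1$, and $\psi''(x)=\frac5{16}x^{-9/4}\le1/x=\chi''(x)$.
- For $x=e^{-y}$ with $y\ge0$, the claim rearranges to $\frac54e^{3y/4}-\frac14e^{-y/4}\ge1+y$. Equality holds at $y=0$. By convexity of the exponential, the left side has derivative $\frac{15}{16}e^{3y/4}+\frac1{16}e^{-y/4}\ge e^{11y/16}\ge1$.

Consequently $M_i-1=\mathbb E\psi(\xi)\le u^{-1/4}\alpha a$. Also $M_i\le u^{-1/4}$. By (2),

$$M_i\le\frac2{\sqrt{1-a_i^2}},\qquad \log M_i\le\frac{2\alpha a_i}{\sqrt{1-a_i^2}}. \tag{3}$$

**The product over edges.** For $i\le t$, put $M_i=p_i^{-1/4}\le e^{\alpha/4}$. We bound $\prod_iM_i$ over four ranges, any of which may be empty.

- The indices $i\le t$ contribute at most $w/4\le K/2$ to $\sum_i\log M_i$.
- For $i=t+1$, (1) gives $1-a_i^2\ge\tau/(1+\tau)\ge\tau/2$. By (3), $M_i\le\sqrt{8/\tau}$.
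- For $i\ge t+2$ with $i>2\kappa$, we have $a_i^2\le1/2$. By (3), these indices contribute at most $2\sqrt2\,K$.
- For $t+2\le i\le2\kappa$, we have $i-1>\kappa$. By (1) and (3), these indices contribute at most
$$2\alpha\sum_i\sqrt{\frac\kappa{i-\kappa}}\le2\alpha\int_\kappa^{2\kappa}\sqrt{\frac\kappa{x-\kappa}}\,dx=4\alpha\kappa\le4K.$$

Hence $\prod_iM_i\le\sqrt{8/\tau}\,e^{7.5K}$.

**Both groups.** For the edges with score below $r$, apply the same construction to the scores $1-p_e$ and the prior $1-r$. This exchanges presence with absence, preserves the penalty, replaces $\alpha$ by $\beta$, and produces $B$. Parts 1 and 2 follow by adding the bounds for the two groups.

Now let $K$ be the total penalty, $P=P_p$ and $Q=Q_{A,B}$. The law $P$ is positive on the support of $Q$. By independence,

$$M:=\mathbb E_Q\big[(Q/P)^{1/4}\big]=\prod_eM_e\le(8/\tau)\,e^{7.5K}.$$

Summing over the support of $Q$, Hölder's inequality gives

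$$Q(F)=\sum_{S\in F}P(S)^{1/5}\big(Q(S)^{5/4}P(S)^{-1/4}\big)^{4/5}\le P(F)^{1/5}M^{4/5}.$$

Raising to the fifth power proves part 3. ∎

### A.2. Proof of Theorem 3.3

A scheme of cost $W$ defines an SE-GNN with $f=h$ and scores $p^{A_G,B_G}$. Its loss is zero and its risk is $\lambda W$. Thus $J^*\le\lambda W^*$.

Take any permitted pair with $J\le\lambda(W^*+\eta)$. This includes all $\eta$-optimal pairs. Write $\bar K=\mathbb E_\mu K(q(G))\le W^*+\eta$, and note that $\eta<1$. Apply Lemma 5.1 to every $q(G)$ with $\tau=\eta/(W^*+1)$, so that $\tau\bar K\le\eta$. If the extractor is floored, every $\hat B_G$ is empty.

**The rounding is a scheme.** For $G\in\Omega$, let $F_G=\{S:h_f(G[S])\ne\phi(G)\}$. By the assumption on the loss,

$$P_{q(G)}(F_G)\le2L(G)\le2\lambda(W^*+1)/\mu_{\min}.$$

Each edge has penalty at most $\log(1/\rho)$. So $e^{K(q(G))}\le\rho^{-m}$, and $W^*+1\le1+m\log(1/\rho)\le\rho^{-m}$. Part 3 of the lemma gives

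$$Q_G(F_G)^5\le\frac{8192\,\lambda\,\rho^{-35m}}{\eta^4\mu_{\min}}<\rho^{5m}.$$

Every $S$ with $\hat A_G\subseteq S\subseteq E\setminus\hat B_G$ has $Q_G(S)\ge\rho^m$, so no such $S$ lies in $F_G$. Hence $h_f$ and the rounded pairs form a scheme.

**The scheme is optimal.** By part 1 of the lemma, its cost is at most $\bar K+\eta\le W^*+2\eta<W^*+\gamma$. The cost therefore equals $W^*$. In particular $W^*\le\bar K+\eta\le J/\lambda+\eta$, which proves the lower bound on $J^*$.

**Thresholding finds it.** Part 2 of the lemma gives

$$\mathbb E_\mu\|q(G)-p^{\hat A_G,\hat B_G}\|_2^2\le3(\bar K-W^*)+4\tau\bar K\le7\eta.$$

So every score is within $\sqrt{7\eta/\mu_{\min}}<\rho/2$ of its rounded value. It follows that $(A_G,B_G)=(\hat A_G,\hat B_G)$.

**Converse.** The SE-GNN defined by an optimal scheme thresholds to that scheme. Its risk is $\lambda W^*\le J^*+\lambda\eta$, so it is $\eta$-optimal. ∎

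### A.3. Proof of Theorem 3.1

The labeling $\phi$ with its smallest PIs is a scheme of cost $\alpha k$. A scheme with some $B_G\ne\varnothing$ is forbidden in the floored case. Otherwise, by (C), it costs at least $\mu_{\min}\beta>\alpha k$. So every optimal scheme has all $B_G$ empty. This step does not use heredity.

In such a scheme, taking $S=E$ in Definition 3.2 gives $h(G)=\phi(G)$ for all $G\in\Omega$. By heredity, $h$ and $\phi$ then agree on every $G[S]$. Hence $(A,\varnothing)$ is a certificate under $h$ exactly when $A$ is sufficient for $\phi(G)$. The optimal schemes are therefore those in which $h=\phi$ on $\Omega$, every $B_G$ is empty, and every $A_G$ is a smallest PI.

Theorem 3.3 now gives properties 1 and 3, property 4 for $\phi$, and the converse. Taking $S=A_G$ in the certificate gives property 2. Since $g=\phi$ on the hereditary set $\Omega$, the two have the same PIs there. ∎

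### A.4. Proof of Proposition 3.4

**Part 1.** Let $G$ be a matching with one red edge and $m-1$ blue edges, where $m\ge2$. Let $\Omega$ consist of its $2m$ subgraphs $G_{i,n}$, which have $i\in\{0,1\}$ red edges and $n\le m-1$ blue edges. Give each proper subgraph mass $\nu\le1/(2m)$, and give $G$ the rest. Then $\mu_{\min}=\nu$.

Set $\phi(G_{i,n})=i$, except that $\phi(G_{1,m-2})=0$. Deleting any one edge of $G$ changes its label, so $\mathrm{pi}_\phi(G)=m$. Every other positive graph has $\mathrm{pi}_\phi\ge1$.

Consider the labeling $h(G_{i,n})=i$ with the following certificates:

- $(\{\text{red}\},\varnothing)$ on the positive graphs;
- $(\varnothing,\{\text{red}\})$ on $G_{1,m-2}$;
- $(\varnothing,\varnothing)$ on the remaining graphs.

This is a scheme of cost at most $\alpha k-\alpha(m-1)\mu(G)+\beta\nu$.

We may assume $c>0$. Choose $m$ large and then $\nu$ small, so that $(m-1)\mu(G)>cm$. The ratio $\beta/\alpha$ takes every positive value, so we can choose $r$ with $cm<\beta\nu/\alpha<(m-1)\mu(G)$. Then $\mu_{\min}\beta>c\alpha k$ and $W^*<\alpha k$. A scheme whose sets $A_G$ are all sufficient for $\phi$ costs at least $\alpha k$, so it is not optimal.

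**Part 2.** The constant scores $r$ have risk $(1-r)^m$. A minimizer therefore has $K\le(1-r)^m/\lambda<d(\frac{1+r}2)$, which forces $A_G=\varnothing$. The empty edge set has the wrong label, so $(A_G,B_G)$ is not a certificate. ∎

### A.5. Proof of Theorem 3.5

Put $c_G=\lambda_1/\max\{|E|,1\}$ and $V=\mathbb E_\mu[c_G\,\mathrm{pi}_\phi(G)]\le\lambda_1$. By heredity, every SE-GNN of the stated form has zero loss and risk $V$. It suffices to show that every SE-GNN with $J_{\rm sp}\le V$ has this form.

We can sample the mask by drawing $R\sim P_s$ and then $S\sim Q_{R,\varnothing}$. Define

$$C_G(R)=\mathbb E_{S\sim Q_{R,\varnothing}}\,\ell(f(G[S]),\phi(G))+c_G|R|.$$

The entropy term is nonnegative, so

$$V\ge J_{\rm sp}\ge\mathbb E_\mu\,\mathbb E_{R\sim P_s}C_G(R)\ge\mathbb E_\mu\min_RC_G(R). \tag{4}$$

Thus $\min_RC_G(R)\le\lambda_1/\mu_{\min}<\rho^m/2$. A misclassified superset of $R$ would contribute at least $\rho^m/2$ to $C_G(R)$. So for every minimizer $R$ of $C_G$, the pair $(R,\varnothing)$ is a certificate under $h_f$.

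As in A.3, it follows that $h_f=\phi$ on $\Omega$, and that every such $R$ is sufficient for $\phi(G)$. Hence $\min_RC_G(R)\ge c_G\,\mathrm{pi}_\phi(G)$, and equality holds here and throughout (4).

Consequently, every $R$ in the support of $P_s$ minimizes $C_G$, has size $\mathrm{pi}_\phi(G)$, and incurs zero loss. A product law supported on sets of a single size is a point mass. So $s$ is the indicator of a smallest PI. Zero loss at $S=E$ gives $\ell(f(G),\phi(G))=0$. ∎

### A.6. Proof of Theorem 4.1

**Part 1.** The hypothesis says that $\alpha>(m-1)\beta$. Let $R$ be an ME, so that $(R,E\setminus R)$ is a certificate. The set $A$ preserves the label, so it suffices to exclude $|A|>|R|$. Suppose that $|A|>|R|$.

If $R\ne\varnothing$, then $w(R,E\setminus R)\le\alpha|R|+(m-1)\beta<\alpha|A|$, a contradiction.

If $R=\varnothing$, then $w(A,B)\le m\beta<\alpha+\beta<2\alpha$. This forces $(A,B)=(\{e\},\varnothing)$ for some edge $e$. Both $\varnothing$ and $\{e\}$ then preserve the label. So $(\varnothing,E\setminus\{e\})$ is a certificate of weight at most $(m-1)\beta<\alpha$, again a contradiction.

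**Part 2.** Replacing every $S$ by $E\setminus S$ exchanges $(A,\alpha)$ with $(B,\beta)$. The set $E$ preserves the label, so the argument for $R=\varnothing$ applies and gives $B=\varnothing$. The lightest certificates with $B=\varnothing$ are the smallest PIs.

**Part 3.** For monotone $\phi$, a set preserves the label exactly when it is sufficient. Hence $B$ can always be emptied, and MEs coincide with smallest PIs.

**Sharpness.** Take the matching $G$ of A.4, and set $\phi(G_{i,n})=1$ exactly when $i=1$ or $n=0$. The only ME of $G$ is empty. A certificate with $A=\varnothing$ must have every blue edge in $B$, so its weight is at least $(m-1)\beta$. The certificate $(\{\text{red}\},\varnothing)$ has weight $\alpha$. It is therefore lightest whenever $\alpha\le(m-1)\beta$, and $\{\text{red}\}$ is not an ME.

For part 2, use the complementary task, in which $\phi(G_{i,n})=1$ exactly when $i=0$ or $n=m-1$. There $(\varnothing,\{\text{red}\})$ is lightest whenever $\beta\le(m-1)\alpha$. ∎

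### A.7. Proof of Theorem 5.2

Fix $G$, and write $K=K(q(G))$ and $j=j(G)$. Under $P_{q(G)}$, the error probability is at most $2L(G)=2\lambda(j-K)$. Lemma 5.1 and the inequality $x\le e^{30x}/30$ give

$$\mathrm{err}(G)^5\le8192\,\tau^{-4}\lambda\,e^{30K}(j-K)\le(4/\tau)^5\lambda\,e^{30j}.$$

If $j\le\Lambda/60$, this yields $\mathrm{err}(G)\le(4/\tau)\lambda^{1/10}$. Since $\mathbb E_\mu j\le W$, Markov's inequality bounds the probability of the other case by $60W/\Lambda$.

The bound on the expected weight follows from part 1 of the lemma. Finally, $\hat B_G\ne\varnothing$ implies a weight of at least $\beta$, and Markov's inequality gives the last claim. ∎

### A.8. Proof of Proposition 5.3

Let $G$ be a matching with $n$ red edges and $N$ blue edges, where $N$ will be large. Put the remaining mass $1-\delta$ on an edgeless graph, which contributes no risk. A graph is positive if it has at least $n$ red edges or at least $rN$ blue edges.

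**Part 1.** Give the red edges score $r$ and the blue edges score $r+x$, where $x=\sqrt{2r(1-r)\Lambda/N}$. Both Kullback–Leibler divergences between $\mathrm{Ber}(r)$ and $\mathrm{Ber}(r+x)$ equal $x^2/(2r(1-r))+O(x^3)$. Hence $K=\Lambda+o(1)$ as $N\to\infty$. The Chernoff bound gives

$$L(G)\le\exp\big(-N\,\mathrm{KL}(\mathrm{Ber}(r)\,\|\,\mathrm{Ber}(r+x))\big)=(1+o(1))\lambda.$$

So for large $N$, every minimizer has $j(G)\le\Lambda+2$ and $J\le\lambda W$. Its rounding has weight at most $2(\Lambda+2)\le\alpha n-1$.

**Part 2.** Let $w(A,B)\le\alpha n-1$. Under $Q_{A,B}$, all red edges survive with probability at most $r^{\,n-|A|}\le1/e$.

The number of surviving blue edges is independent of the red ones, and is stochastically at most $n+\mathrm{Bin}(N,r)$. By the central limit theorem, it is below $rN$ with probability at least $1/2-o(1)$, uniformly in $(A,B)$. The error probability is thus at least $(1-1/e)(1/2-o(1))$, which exceeds $0.3$ for large $N$. ∎

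### A.9. Proof of Theorem 6.1

**Part 1.** By Theorem 3.3, it suffices to consider an optimal scheme, with labeling $h$. By the first paragraph of A.3, all its sets $B_G$ are empty.

Fix $z$ in the support of $Z$. By independence, $H\sqcup z\in\Omega$ for every $H$ in the support of the first part. Define

$$h_z(H'\sqcup Z')=h(H'\sqcup z),\qquad A^z_{H\sqcup Z}=A_{H\sqcup z}\cap E(H).$$

The labeling $h_z$ is well defined, because node features identify the two parts. If $S\supseteq A^z_{H\sqcup Z}$, then $(S\cap E(H))\cup E(z)$ contains $A_{H\sqcup z}$. So $h_z$ and the pairs $(A^z_G,\varnothing)$ form a scheme.

The average cost of these schemes, with $z$ distributed as $Z$, is $\alpha\,\mathbb E_\mu|A_G\cap E(H)|$. By optimality, this is at least $W^*=\alpha\,\mathbb E_\mu|A_G|$. Hence no $A_G$ contains a background edge.

**Part 2.** Put $T=\Lambda/80$. Call $G$ *good* if $j(G)\le T$ and $\hat B_G=\varnothing$. By Markov's inequality and Theorem 5.2, $G$ fails to be good with probability at most $W/T+2W/\beta$. The second term is absent for floored extractors. Every good $G$ satisfies

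$$r^{|\hat A_G|}\ge e^{-2T},\qquad \mathrm{err}(G)\le4\lambda^{1/5}e^{6T}.$$

For good $G=H\sqcup Z$ and a possible value $U$ of $S\cap E(H)$, call $(G,U)$ *reliable* if the conditional error probability of $h_f$ given $U$ is below $e^{-2T}/2$. By Markov's inequality, the probability that $G$ is good and $(G,U)$ is unreliable is at most $8\lambda^{1/5}e^{8T}=8\lambda^{1/10}$.

Suppose that $(H\sqcup z,U)$ and $(H'\sqcup z,U')$ are reliable and that $H[U]\cong H'[U']$. Sample a subset of $E(z)$ by keeping the background edges of both explanations, and every other edge independently with probability $r$. For either pair, this is its own background law conditioned on an event of probability at least $e^{-2T}$. So each pair errs with probability below $1/2$, and some sample is correct for both. On that sample the classifier receives isomorphic graphs. Therefore $\phi(H\sqcup z)=\phi(H'\sqcup z)$.

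We may thus define $h'(H[U]\sqcup z)=\phi(H\sqcup z)$ on reliable pairs, and arbitrarily elsewhere. This labeling errs only if $G$ is not good or $(G,U)$ is unreliable. Adding the two probabilities proves the claim. ∎
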